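# Least squares over bounded shallow networks needs extra width for finitely smoothing inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the width $n\asymp\delta^{-2}$ in the shallow-network regularization theory of Wang, Zhu and Zhang can be reduced. The forward operator is linear and smooths by exactly $s>0$ derivatives on a ball in $\mathbb R^d$. Errors are measured in $L^2$, in the worst case over the Barron unit ball. Put $\nu=3/(2s+3)$. We prove that the residual minimizer over ReLU networks of prescribed width $n$ with bounded outer weights has error of exact order $\delta^\nu+n^{-\nu/2-3/(2d)}$. The best reconstruction with the same width and weight bound has error of exact order $\delta^\nu+n^{-1/2-3/(2d)}$. Thus residual minimization needs width $\delta^{-2d/(d+2s+3)}$ to reach the optimal rate, polynomially more than is needed to represent its result to that accuracy. For the Tikhonov scheme with unrestricted weights, a polynomial gap persists for every such operator with $s>3/2$ and every parameter choice. For every $s>0$, there is an equivalent Hilbert norm on the data space for which this scheme, too, needs exactly the width $\delta^{-2d/(d+2s+3)}$.

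## 1 Introduction

We consider a linear operator equation
$$Af=g,\tag{1.1}$$
where $A$ maps $L^2(\Omega)$ into a Hilbert space $\mathcal Y$. The solution $f^\dagger$ is to be recovered from data $g^\delta$ with
$$\|g^\delta-g\|_{\mathcal Y}\le\delta,\tag{1.2}$$
and the reconstruction is to be a two-layer ReLU network with as few neurons as possible.

Approximation theory gives a first restriction on the width. Functions of Barron type can be approximated by $n$ neurons at the rate $n^{-1/2}$ [1, 5]. Siegel and Xu [10] found the optimal $L^2$ exponent in dimension $d$, namely $\frac12+\frac3{2d}$. In an inverse problem, however, the network is selected by its residual, which measures the error in a weaker norm. For finite elements this makes no difference: Natterer [6] showed that least squares on spaces with an inverse inequality remains quasi-optimal in $L^2$ for finitely smoothing operators. Networks satisfy no such inequality, since their neurons can come arbitrarily close together.

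The closest earlier work is that of Wang, Zhu and Zhang [11]. Their expanding neural network method ENN1 minimizes the residual over networks with bounded outer weights, and increases the width until the discrepancy principle holds. ENN2 lets the weight bound grow and adds a penalty. Tikhonov-NN uses a penalty and no weight bound. For Lipschitz operators they prove that width $O(\delta^{-2})$ suffices, and their fourth question asks which width is appropriate for optimal convergence rates. Sufficient sizes are also known for Tikhonov regularization on compact network classes [9] and for deep networks [12]; the case $A=I$ goes back to [3]. We know of no earlier result showing that these schemes need more neurons to reach the optimal rate than approximation alone requires. We therefore ask:

- **(Q1)** What is the exact worst-case error of the residual minimizer at a prescribed width?
- **(Q2)** Can another reconstruction of the same width do better?
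- **(Q3)** What changes when the weight bound is replaced by a Tikhonov penalty?

We treat operators of smoothing order $s$ on a ball (Assumption 2.1), with $f^\dagger$ in the Barron unit ball. With $\nu=3/(2s+3)$, the worst-case $L^2$ errors are as follows.

| Reconstruction of width $n$ | Error | Theorem |
|---|---|---|
| Best possible | $\asymp\delta^\nu+n^{-\frac3{2d}-\frac12}$ | 3.4(b) |
| ENN1 iterate | $\asymp\delta^\nu+n^{-\frac3{2d}-\frac\nu2}$ | 3.4(a) |
| Tikhonov-NN, any parameter | $\gtrsim\delta^\nu+n^{-\frac3{2d}-\min\{\nu,\frac12\}}$ | 4.1 |
| Tikhonov-NN, best parameter, for a suitable equivalent norm on $\mathcal Y$ | $\asymp\delta^\nu+n^{-\frac3{2d}-\frac\nu2}$ | 4.2 |

The lower bounds are the main contribution. They use solutions $w+v$, where $w$ has many separated neurons and $v$ is a thin ridge. The ridge is large in $L^2$ but small in the data, so a minimizer spends its neurons on $w$ and misses $v$.

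To prove this, we construct a matrix of moments to which every neuron, whatever its weight, contributes rank at most one. Rank arguments of this kind come from Prony's method; see [4] for lower bounds obtained in that way. We also use the connection between ReLU networks and the Radon transform [8], and the Helgason–Ludwig moment conditions [7]. The upper bounds adapt known techniques.

Section 2 fixes the setting. Section 3 treats the expanding methods and answers (Q1) and (Q2), and Section 4 addresses (Q3). Section 5 gives examples and Section 6 states what remains open. The appendices contain the auxiliary proofs and a lower bound for a single fixed solution.

## 2 Preliminaries on Barron spaces and smoothing operators

Let $\Omega$ be the open unit ball of $\mathbb R^d$, $d\ge1$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$ and $\|\cdot\|_\tau$ for the norm of $H^\tau(\mathbb R^d)$. Norms of nonpositive order are applied to functions on $\Omega$ after extension by zero. In particular, $\|f\|_0=\|f\|_{L^2(\Omega)}$.

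A *neuron* is a function $\sigma(x)=(b\cdot x+c)_+$ with $|(b,c)|_*=1$, where $|\cdot|_*$ is a fixed norm on $\mathbb R^{d+1}$. In [11] this is the $\ell^1$ norm. By allowing any norm we cover other balls, such as $(0,1)$, through an affine change of variables. On $\Omega$, a neuron is either affine or a multiple, by a factor $\asymp1$, of
$$\sigma_{\omega,t}(x)=(\omega\cdot x-t)_+,\qquad|\omega|=1,\quad|t|<1.$$
As in [11], let
$$X_{n,r}=\Big\{u=\frac1n\sum_{j=1}^na_j\sigma_j:\ \sigma_j\text{ neurons},\ a_j\in\mathbb R,\ |a_j|\le r\Big\},\qquad0<r\le\infty.$$
For a given parametrization, put $\operatorname{cost}(u)=\frac1n\sum_j|a_j|$.

The Barron norm $\|f\|_{\mathcal B_1}$ is the infimum of the total variations of the signed measures on neurons that represent $f$ on $\Omega$. Thus $\|u\|_{\mathcal B_1}\le\operatorname{cost}(u)$. Let $U$ be the closed unit ball of $\mathcal B_1$. Networks of cost at most one are $L^2$-dense in $U$ [11, Proposition 2.6].

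**Assumption 2.1.** The operator $A:L^2(\Omega)\to\mathcal Y$ is linear, and there are $s>0$ and $C_A$ such that
$$\|Af\|_{\mathcal Y}\le C_A\|f\|_{-s},\qquad|\langle f,\psi\rangle|\le C_A\|Af\|_{\mathcal Y}\|\psi\|_s\tag{2.1}$$
for all $f\in L^2(\Omega)$ and all $\psi\in H^s(\mathbb R^d)$ with compact support in $\Omega$.

This assumption is in force throughout. It implies that $A$ is compact and injective. Implicit constants may depend on $d$, $s$, $C_A$ and $|\cdot|_*$. From now on $\tau$ ranges over $\{0,s,2s\}$, and $L>2s+3/2$ is a fixed integer. We set
$$\nu=\frac3{2s+3},\qquad\gamma_\tau=\frac12+\frac{2\tau+3}{2d},\qquad\gamma=\gamma_s.$$
Note that $\nu\gamma=\frac\nu2+\frac3{2d}<\gamma_0$. The worst-case error of a map $R:\mathcal Y\to L^2(\Omega)$ is
$$e(R,\delta)=\sup\big\{\|R(g^\delta)-f^\dagger\|_0:\ f^\dagger\in U,\ \|g^\delta-Af^\dagger\|_{\mathcal Y}\le\delta\big\}.$$

The next three statements are proved in Appendix A.

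**Lemma 2.2.** Every $f\in\mathcal B_1$ satisfies $\|f\|_0\lesssim\|Af\|_{\mathcal Y}^\nu\|f\|_{\mathcal B_1}^{1-\nu}$.

**Lemma 2.3.** Let $Q\subset\mathbb R^k$ be a closed cube. Let $O:Q\to\mathrm O(d)$ and $\theta:Q\to[0,\pi]$ be smooth, with $0<\theta<\pi$ in the interior. Put $\omega(y)=O(y)e_1$ and $t(y)=\cos\theta(y)$. Let $\zeta$ be a signed measure of total variation at most one on a subcube of side $h\le1$. Suppose that $\zeta$ annihilates $\omega$, $t$ and all polynomials in $y$ of degree less than $L$. Then $f=\int\sigma_{\omega(y),t(y)}\,d\zeta(y)$ satisfies
$$\|f\|_{-\tau}\lesssim h^{\tau+3/2},\qquad\|f\|_{H^1(\Omega)}\lesssim h^{1/2}.$$
The constants also depend on $k$ and on the $C^L$ norms of $O$ and $\theta$.

Take $O$ constant and $\theta(y)=\arccos y$ on $[-7/8,7/8]$. The lemma then applies, uniformly in $\omega$, to combinations of parallel neurons whose coefficients annihilate the polynomials in $t$ of degree less than $L$.

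**Proposition 2.4.** Let $r>1$. For every $f\in U$ and $n\ge1$ there is $u\in X_{n,r}$ with $\operatorname{cost}(u)\le1$ and
$$\|f-u\|_0\le C_rn^{-\gamma_0},\qquad\|A(f-u)\|_{\mathcal Y}\le C_rn^{-\gamma}.$$

This is a variant of the estimates in [10] that respects the bound on each weight. Its proof uses moment-preserving sampling in the manner of Bourgain and Lindenstrauss [2].

## 3 Lower bounds for expanding neural network methods

### 3.1 Two test networks

We first construct the thin ridge and a functional that detects it.

**Lemma 3.1.** There are $\rho_0>0$ and $C_1\ge1$ such that, for $0<\rho\le\rho_0$, there exist a network $v_\rho$ and a function $\eta_\rho\in C_c^\infty(\Omega)$ with the following properties.

(a) The cost of $v_\rho$ is at most $1/2$, all its neurons have $t\ge3/4$, and
$$\langle v_\rho,\eta_\rho\rangle=1,\qquad\|v_\rho\|_{-\tau}\lesssim\rho^{\tau+3/2},\qquad\|\eta_\rho\|_\tau\lesssim\rho^{-\tau-3/2}.$$

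(b) For $f\in\mathcal B_1$, we have $|\langle f,\eta_\rho\rangle|\le C_1\|f\|_{\mathcal B_1}$ and $|\langle f,\eta_\rho\rangle|\lesssim\rho^{-1/2}\|f\|_{H^1(\Omega)}$.

(c) The function $\eta_\rho$ is orthogonal to affine functions. If $|t|<1/2$, then $|\langle\sigma_{\omega,t},\eta_\rho\rangle|\lesssim\rho^{d+1}$. If in addition $\omega_1^2>2/3$, then $\langle\sigma_{\omega,t},\eta_\rho\rangle=0$.

*Proof.* Write $x=(x_1,x')$. Choose $\beta\in C_c^\infty(-1,1)$ with $\beta(0)=1$ and with vanishing moments of orders $0,\dots,d-1$. Choose a smooth $\kappa(x')$ of integral one supported in $|x'|<1/20$; this factor is omitted if $d=1$. For a small constant $a>0$, put
$$v_\rho=a\sum_{k=0}^L(-1)^k\binom Lk\sigma_{e_1,\,3/4+k\rho},\qquad\eta_\rho=a^{-1}\partial_1^2\Big[\beta\Big(\frac{x_1-3/4}\rho\Big)\kappa(x')\Big].$$
Take $\rho_0=1/(20L)$. Two integrations by parts give
$$\langle\sigma_{\omega,t},\eta_\rho\rangle=a^{-1}\omega_1^2\int_{\omega\cdot x=t}\beta\Big(\frac{x_1-3/4}\rho\Big)\kappa(x')\,dS.\tag{3.1}$$
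This proves $\langle v_\rho,\eta_\rho\rangle=1$ and the first bound in (b). The second bound in (b) follows from one integration by parts. The norm estimates in (a) follow from Lemma 2.3 and scaling.

As a second derivative, $\eta_\rho$ annihilates affine functions. The integrand in (3.1) is supported within distance $1/10$ of $\frac34e_1$. If $\omega_1^2>2/3$, then $|\omega\cdot x|>1/2$ there, so (3.1) vanishes for $|t|<1/2$.

If $\omega_1^2\le2/3$, then $|\omega'|^2\ge1/3$. The integral in (3.1) equals $\int\beta((x_1-3/4)/\rho)G(x_1)\,dx_1$, where $|\omega'|G(x_1)$ is the integral of $\kappa$ over $\{\omega'\cdot x'=t-\omega_1x_1\}$. The derivatives of $G$ are bounded uniformly in such $\omega$ and in $t$. Taylor's formula and the vanishing moments give $O(\rho^{d+1})$. ∎

The second network cannot be matched, even in the weak norm of the data, by a network with fewer neurons. We write $|\cdot|_F$ for the Frobenius norm.

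**Lemma 3.2.** For every $N>L$ there is $w_N\in X_{N,1/(2C_1)}$ whose neurons have distinct hyperplanes, with $0<t\le1/8$ and $\omega_1^2\ge15/16$, and which satisfies
$$\|w_N\|_{-\tau}\lesssim N^{-\gamma_\tau},\qquad\|w_N\|_{H^1(\Omega)}\lesssim N^{-\frac12-\frac1{2d}},\qquad\sup_{\mathbb R^d}|w_N|\lesssim N^{-1/d}.\tag{3.2}$$
Moreover, for each $z\in[0,2/3]$ there are functions $\psi_{ij}$, $1\le i,j\le N$, supported in $\{|x|\le1/2\}$, such that the matrix $H_z(f)=(\langle f,\psi_{ij}\rangle)_{i,j}$ has the following properties.

(a) $\|\sum c_{ij}\psi_{ij}\|_\tau\lesssim N^{\gamma_\tau+1/2}|c|_F$ for all real matrices $c$, uniformly in $z$.

(b) $H_z$ vanishes on affine functions. The matrix $H_z(\sigma_{\omega,t})$ has rank at most one, and it vanishes if $|t|\ge1/2$ or $\omega_1^2=z$.

(c) $H_z(w_N)$ is the identity matrix.

*Proof.* **Step 1: the nodes.** Let $y_1,\dots,y_m$ be the positive zeros of the Chebyshev polynomial $T_{2m}$. For each of its $2m$ zeros $y$, the Hermite–Fejér polynomial
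$$\ell_y(x)=(1-xy)\Big(\frac{T_{2m}(x)}{2m(x-y)}\Big)^2$$
has degree $4m-1$ and is nonnegative on $[-1,1]$. It equals one at $y$ and vanishes at the other zeros. These $2m$ polynomials sum to one. Gauss quadrature gives $\int_0^\pi\ell_y(\cos\vartheta)\,d\vartheta=\pi/(2m)$.

The polynomials $P_k=\ell_{y_k}+\ell_{-y_k}$ are even. For $i\in\{1,\dots,m\}^d$, put
$$p_i(\omega,t)=P_{i_1}(2t)P_{i_2}(\omega_2)\cdots P_{i_d}(\omega_d).$$
We use only indices for which every $y_{i_l}\le1/(4d)$. The *node* with index $i$ is the point $(\omega,t)$ given by $t=y_{i_1}/2$, $\omega_l=y_{i_l}$ for $l\ge2$, and $\omega_1>0$. It satisfies $0<t\le1/8$ and $\omega_1^2\ge15/16$. The function $p_i$ equals one at its own node and zero at the others. For large $m$ there are $\asymp m$ admissible zeros, with consecutive gaps $\asymp1/m$.

**Step 2: the network.** Write $N$ as a sum of integers between $L+1$ and $2L+1$. Take $m=\lceil CN^{1/d}\rceil$ with $C$ large. We can then choose disjoint blocks of nodes of these sizes, each with a common $\omega$ and consecutive values of $t$. Number the chosen nodes, and their polynomials $p_i$, from $1$ to $N$.

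On a block with offsets $t_1,\dots,t_q$, form the scaled divided difference
$$\sum_{k=1}^q\frac{m^{1-q}}{\prod_{l\ne k}(t_k-t_l)}\,\sigma_{\omega,t_k}.$$
Its coefficients have modulus $\asymp1$ and annihilate polynomials of degree less than $L$. It vanishes outside a slab of width $O(1/m)$ and is $O(1/m)$ on $\mathbb R^d$. Lemma 2.3 applies with $h\asymp1/m$.

Let $w_N$ be the sum of these functions with signs $\pm$, multiplied by $a/N$ for a small constant $a>0$. For independent random signs, the expected squared norm of a sum in a Hilbert space is the sum of the squared norms. Hence one choice of signs gives all the bounds in (3.2).

**Step 3: the test functions.** Fix an integer $J\ge2s+(d+5)/2$, and put $K=4m(2d+J+2)$. Define
$$\chi(t)=(1-4t^2)_+^{J-1/2}\,T_K(2t).$$
This function is even, and $|\chi|\asymp1$ at the nodes because $T_K(y_k)=\pm1$. By Chebyshev orthogonality, $\chi$ annihilates polynomials of degree less than $K-2J$, hence those of degree at most $8dm+4$.

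For a matrix $c$, let
$$\phi(\omega,t)=\omega_1^2(\omega_1^2-z)\chi(t)\sum_{i,j}c_{ij}p_i(\omega,t)p_j(\omega,t).$$
The factor multiplying $\chi$ is a polynomial of total degree at most $8dm+4$, even in each variable. Thus $\phi=\sum_\mu\omega^\mu g_\mu(t)$, where each $|\mu|$ is even, $g_\mu$ is even, and the moments of $g_\mu$ up to order $|\mu|$ vanish. Consequently $g_\mu=G_\mu^{(|\mu|)}$ for an even function $G_\mu$ supported in $[-1/2,1/2]$. Define $\psi$ by
$$\widehat\psi(\xi)=-|\xi|^2\sum_\mu(\mathrm i\xi)^\mu\int G_\mu(t)\cos(t|\xi|)\,dt.$$
By finite speed of propagation for the wave equation, $\cos(t|\xi|)$ is the Fourier transform of a distribution supported in $\{|x|\le|t|\}$. So $\psi$ is supported in $\{|x|\le1/2\}$. It is real and annihilates affine functions. With the Fourier transform of $\phi$ taken in $t$,
$$\widehat\psi(\lambda\omega)=-\lambda^2\,\widehat\phi(\omega,\lambda),\qquad\lambda\in\mathbb R.\tag{3.3}$$

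**Step 4: the norm estimate.** With $2t=\cos\vartheta$, we have $\phi=\sin^{2J-1}\vartheta\,S_\omega(\vartheta)$, where $S_\omega$ is an even trigonometric polynomial of degree $O(m)$. Each application of $\partial_t=-(2/\sin\vartheta)\partial_\vartheta$ lowers the power of the sine by at most two. Hence $\phi(\omega,\cdot)\in C^{J-1}(\mathbb R)$. Bernstein's inequality and interpolation give
$$\|\phi(\omega,\cdot)\|_{H^k(\mathbb R)}\lesssim m^k\|S_\omega\|_{L^2(0,\pi)}\qquad\text{for real }0\le k\le J-1.$$

For $(2t,\omega')\in[-1,1]^d$ we have $p_i\ge0$ and $\sum_ip_i\le1$. The Cauchy–Schwarz inequality therefore gives
$$\Big|\sum c_{ij}p_ip_j\Big|^2\le\sum c_{ij}^2p_ip_j\le\sum c_{ij}^2p_i.$$
On each hemisphere, $\omega_1^4\,d\omega\le d\omega'$. Also $\iint p_i\,d\vartheta\,d\omega'\le(\pi/m)^d$. Hence $\int\|S_\omega\|^2_{L^2(0,\pi)}d\omega\lesssim m^{-d}|c|_F^2$. By (3.3) and polar coordinates,
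$$\|\psi\|_\tau^2\lesssim\int_{S^{d-1}}\|\phi(\omega,\cdot)\|^2_{H^{\tau+(d+3)/2}(\mathbb R)}\,d\omega\lesssim m^{2\tau+3}|c|_F^2.\tag{3.4}$$

**Step 5: the matrix.** By (3.3) and the Fourier slice theorem, the integral of $\psi$ over $\{\omega\cdot x=y\}$ equals $\partial_y^2\phi(\omega,y)$ for almost every $y$. It follows that
$$\langle\sigma_{\omega,t},\psi\rangle=\int(y-t)_+\,\partial_y^2\phi(\omega,y)\,dy=\phi(\omega,t).$$
The function $\psi$ depends linearly on $c$, say $\psi=\sum c_{ij}\tilde\psi_{ij}$. With $p=(p_i(\omega,t))_{i\le N}$, we obtain
$$\big(\langle\sigma_{\omega,t},\tilde\psi_{ij}\rangle\big)_{i,j}=\omega_1^2(\omega_1^2-z)\chi(t)\,pp^T.$$
In particular, $(\langle w_N,\tilde\psi_{ij}\rangle)$ is diagonal. Its entries $D_i$ satisfy $|D_i|\asymp1/N$ uniformly in $z$. The functions $\psi_{ij}=\tilde\psi_{ij}/D_i$ satisfy (b) and (c), and (3.4) gives (a). ∎

By duality, Lemma 3.2(a) and (2.1) yield
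$$|H_z(f)|_F\lesssim N^{\gamma+1/2}\|Af\|_{\mathcal Y},\qquad|H_z(f)|_F\lesssim N^{\gamma_0+1/2}\|f\|_0.\tag{3.5}$$
The matrix $H_z(w_N-u)=I-H_z(u)$ acts as the identity on the kernel of $H_z(u)$. Hence every $u\in L^2(\Omega)$ satisfies
$$N-\operatorname{rank}H_z(u)\le|H_z(w_N-u)|_F^2.\tag{3.6}$$

### 3.2 Case 1: an arbitrary radius, with or without a penalty

The next theorem covers the iterates of ENN1, those of ENN2 with the cost or the $H^1$ norm as penalty, and Tikhonov-NN.

**Theorem 3.3.** There are $c>0$ and $n_0$ such that, for every $n\ge n_0$ and $1\le r\le\infty$, some $f^\dagger\in U$ has the following property. Let $g=Af^\dagger$, and let $u$ minimize
$$\|Au-g\|_{\mathcal Y}^p+\alpha\,\varphi(\mathcal R(u))$$
over $X_{n,r}$. Here $p>0$, $\alpha\ge0$, the real function $\varphi$ is nondecreasing, and $\mathcal R$ is either the cost or the $H^1(\Omega)$ norm. Then
$$\|u-f^\dagger\|_0\ge c\,n^{-\nu\gamma}\min\{r,n\}^{-\nu/2}.$$
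Neither $f^\dagger$ nor $c$ depends on $p$, $\alpha$, $\varphi$ or $\mathcal R$.

*Proof.* Put $\bar r=\min\{r,n\}$. For a small constant $\varepsilon\in(0,1)$, define
$$\rho^{s+3/2}=\varepsilon n^{-\gamma}\bar r^{-1/2},\qquad f^\dagger=w_n+v_\rho\in U.$$
Then
$$\varepsilon\,n^{-\frac1d-\frac2{2s+3}}\le\rho\le n^{-1/d}.\tag{3.7}$$
By Lemma 3.1, $\langle f^\dagger,\eta_\rho\rangle=1$. It suffices to prove
$$|\langle u,\eta_\rho\rangle|\le1/2,\tag{3.8}$$
since this gives $\|u-f^\dagger\|_0\gtrsim\rho^{3/2}=(\varepsilon n^{-\gamma}\bar r^{-1/2})^\nu$.

The network $w_n$ belongs to $X_{n,r}$. By minimality, either $\mathcal R(u)\le\mathcal R(w_n)$ or the residual of $u$ is at most that of $w_n$.

*Case A: $\mathcal R(u)\le\mathcal R(w_n)$.* If $\mathcal R$ is the cost, then (3.8) follows from Lemma 3.1(b), because $\operatorname{cost}(w_n)\le1/(2C_1)$. If $\mathcal R$ is the $H^1$ norm, then Lemma 3.1(b), (3.2) and (3.7) give
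$$|\langle u,\eta_\rho\rangle|\lesssim\varepsilon^{-1/2}n^{-\frac12+\frac1{2s+3}}.$$
For fixed $\varepsilon$, this tends to zero as $n\to\infty$.

*Case B: $\|Au-g\|_{\mathcal Y}\le\|Aw_n-g\|_{\mathcal Y}$.* Now
$$\|A(u-w_n)\|_{\mathcal Y}\le2\|Av_\rho\|_{\mathcal Y}\lesssim\varepsilon n^{-\gamma}\bar r^{-1/2}.$$
Let $k_z$ be the number of neurons of $u$ that $H_z$ annihilates. Then $\operatorname{rank}H_z(u)\le n-k_z$. By (3.5) and (3.6),
$$k_z\le C\varepsilon^2n/\bar r\qquad\text{for all }z\in[0,2/3].$$
Fix $\varepsilon$ so that $C_1C\varepsilon^2\le1/4$.

If $r\ge n$, then $k_z=0$ for every $z$. By Lemma 3.2(b), every neuron of $u$ has $|t|<1/2$ and $\omega_1^2>2/3$. Lemma 3.1(c) gives $\langle u,\eta_\rho\rangle=0$, whatever the weights are.

If $r<n$, at most $k_0$ neurons have $|t|\ge1/2$. Their total cost is at most $k_0r/n\le C\varepsilon^2$. The other neurons have total cost at most $n$. By Lemma 3.1(b), (c) and (3.7),
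$$|\langle u,\eta_\rho\rangle|\le\tfrac14+O(n\rho^{d+1})=\tfrac14+O(n^{-1/d}).$$
Thus (3.8) holds in all cases once $n$ is large. ∎

### 3.3 Case 2: a bounded radius

**Theorem 3.4.** Let $1<r_0\le r\le r_1<\infty$, $n\ge n_0$ and $0<\delta\le1$. The following estimates hold with constants that may depend on $r_0$ and $r_1$.

(a) If $R_n(g^\delta)$ is any minimizer of $\|Au-g^\delta\|_{\mathcal Y}$ over $X_{n,r}$, then
$$e(R_n,\delta)\asymp\delta^\nu+n^{-\nu\gamma}.$$

(b) With the infimum taken over all maps $R:\mathcal Y\to X_{n,r}$,
$$\inf_Re(R,\delta)\asymp\delta^\nu+n^{-\gamma_0}.$$
The same is true for maps into $X_{n,\infty}$.

*Proof.* Choose $\rho\le\rho_0$ with $\rho^{s+3/2}\asymp\delta$ and $\|Av_\rho\|_{\mathcal Y}\le\delta$. The datum $g^\delta=0$ is admissible for both solutions $\pm v_\rho$, and $\|v_\rho\|_0\ge1/\|\eta_\rho\|_0\gtrsim\delta^\nu$. Hence $e(R,\delta)\gtrsim\delta^\nu$ for every map $R$.

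(a) Exact data are admissible at every noise level, so Theorem 3.3 with $\alpha=0$ completes the lower bound. For the upper bound, Proposition 2.4 shows that a minimizer $u$ satisfies $\|A(u-f^\dagger)\|_{\mathcal Y}\le2\delta+Cn^{-\gamma}$. Since $\|u-f^\dagger\|_{\mathcal B_1}\le r+1$, Lemma 2.2 gives the claim.

(b) Take $N=2n$ and $f^\dagger=w_N$. Every $u\in X_{n,\infty}$ has $\operatorname{rank}H_0(u)\le n$, so (3.5) and (3.6) give $\|u-f^\dagger\|_0\gtrsim n^{-\gamma_0}$.

For the upper bound, first minimize the residual over $X_{n',\sqrt r}$ with $n'\ge\max\{n_0,\delta^{-1/\gamma}\}$. By (a), the result $\tilde u\in\sqrt r\,U$ has error $O(\delta^\nu)$. Apply Proposition 2.4, with radius $\sqrt r$, to $\tilde u/\sqrt r$, and multiply by $\sqrt r$. This gives an element of $X_{n,r}$ within $O(n^{-\gamma_0})$ of $\tilde u$. ∎

**Remark 3.5.** Run ENN1 with radii in $[r_0,r_1]$, with a bounded ratio between consecutive widths, and with a discrepancy constant greater than one. By Proposition 2.4, it stops at width $O(\delta^{-1/\gamma})$ for every $f^\dagger\in U$. By Lemma 2.2, its error is then $O(\delta^\nu)$.

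For worst-case errors over $U$, we obtain the following answers.

- **Answer to (Q1).** The error has exact order $(\delta+n^{-\gamma})^\nu$. A prescribed width gives the optimal rate $\delta^\nu$ if and only if
$$n\gtrsim\delta^{-1/\gamma}=\delta^{-\frac{2d}{d+2s+3}}.\tag{3.9}$$
The discrepancy principle does not exceed this order.
- **Answer to (Q2).** Yes. Solving with a wide network and then compressing gives the optimal rate with
$$n\asymp\delta^{-\nu/\gamma_0}=\delta^{-\frac{6d}{(2s+3)(d+3)}}\tag{3.10}$$
neurons, and no method can use a smaller order. For every $s>0$, this is polynomially less than (3.9).

## 4 Lower bounds for the Tikhonov scheme

The Tikhonov-NN reconstruction of [11] is a minimizer of
$$\|Au-g^\delta\|_{\mathcal Y}^2+\alpha\,\varphi(\operatorname{cost}(u)),\qquad u\in X_{n,\infty}.\tag{4.1}$$
Here $\alpha>0$, and $\varphi\ge0$ is continuous, nondecreasing and unbounded. Minimizers exist by [11, Theorem 4.1].

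**Theorem 4.1.** Let $n\ge n_0$ and $0<\delta\le1$.

(a) For $\alpha=(\delta+n^{-\gamma})^2$, the worst-case error of (4.1) over $U$ is at most $C_\varphi(\delta^\nu+n^{-\nu\gamma})$.

(b) For every choice of $\alpha$, even one that depends on $g^\delta$ and $f^\dagger$, the worst-case error is at least
$$c\big(\delta^\nu+n^{-\frac3{2d}-\min\{\nu,\frac12\}}\big).$$

*Proof.* (a) Comparison with the network of Proposition 2.4 shows that the minimum of (4.1) is at most $(C+\varphi(1))\alpha$. A minimizer therefore has bounded cost and residual $O(\sqrt\alpha)$. Apply Lemma 2.2.

(b) For $g^\delta=0$ the minimizer is the zero function, whatever $\alpha$ is. The solution $v_\rho$ from the proof of Theorem 3.4 thus gives the term $\delta^\nu$. The solution $w_{2n}$ gives the term $n^{-\gamma_0}$. Theorem 3.3 with $r=\infty$ gives $n^{-\nu\gamma-\nu/2}=n^{-3/(2d)-\nu}$. ∎

Assumption 2.1 is unaffected when the norm of $\mathcal Y$ is replaced by an equivalent one. We now show that part (a) is the best estimate that follows from this assumption. The obstruction applies to every network that fits the data at least as well as the zero function.

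**Theorem 4.2.** There are an equivalent Hilbert norm $\|\cdot\|_\sharp$ on $\mathcal Y$ and a constant $c>0$ with the following property. For every $n\ge1$ there is $f^\dagger\in U$ such that, with $g=Af^\dagger$,
$$u\in X_{n,\infty},\quad\|Au-g\|_\sharp\le\|g\|_\sharp\quad\Longrightarrow\quad\|u-f^\dagger\|_0\ge c\,n^{-\nu\gamma}.\tag{4.2}$$
For this norm, $n\ge n_0$ and $0<\delta\le1$, the worst-case error of (4.1) with the best choice of $\alpha$ has exact order $\delta^\nu+n^{-\nu\gamma}$.

*Proof.* Let $M$ be a large integer, and let $N,N'$ range over $\{M,M^2,\dots\}$. The implicit constants below do not depend on $M$. Define $\rho_N$ by $\rho_N^{s+3/2}=N^{-\gamma}$. With the functions of Lemma 3.2 for $z=0$, put
$$\Theta_N=\frac1N\sum_{i=1}^N\psi_{ii},\qquad\Psi_N=N^{-\gamma}(\eta_{\rho_N}-\Theta_N).$$

Let $(F_N,\phi_N,\lambda_N)$ stand for either $(w_N,\Theta_N,N^{1/d})$ or $(v_{\rho_N},\eta_{\rho_N},1/\rho_N)$. In both cases Lemmas 3.1 and 3.2 give
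$$\langle F_N,\phi_N\rangle=1,\qquad\|F_N\|_{-\tau}\lesssim N^{-\gamma}\lambda_N^{s-\tau},\qquad\|\phi_N\|_\tau\lesssim N^\gamma\lambda_N^{\tau-s}.\tag{4.3}$$
In both cases we also have $\lambda_N/\lambda_{N'}\le(N/N')^{1/d}$ for $N\le N'$.

*Construction of the norm.* For $N\le N'$,
$$(NN')^{-\gamma}|\langle\phi_N,\phi_{N'}\rangle_{H^s}|\le(NN')^{-\gamma}\|\phi_N\|_{2s}\|\phi_{N'}\|_0\lesssim(N/N')^{s/d}.$$
Apply Schur's test to each of the two families. It gives $\|\sum x_N\Psi_N\|_s^2\lesssim\sum x_N^2$ for finite sums. By (2.1), it follows that $\sum_N\langle f,\Psi_N\rangle^2\lesssim\|Af\|_{\mathcal Y}^2$. Thus $Af\mapsto(\langle f,\Psi_N\rangle)_N$ extends to a bounded operator $T:\mathcal Y\to\ell^2$. Set
$$\|y\|_\sharp^2=\|y\|_{\mathcal Y}^2+M^{2s/d}\|Ty\|_{\ell^2}^2.$$

*Choice of the solution.* Given $n$, let $N$ be the least power of $M$ with $N\ge Mn$. Put $f^\dagger=w_N+v_{\rho_N}$. By Lemmas 3.1(c) and 3.2(b),
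$$\langle w_N,\eta_{\rho_{N'}}\rangle=\langle v_{\rho_N},\Theta_{N'}\rangle=0\qquad\text{for all }N'.$$
Hence $\langle f^\dagger,\Psi_N\rangle=N^{-\gamma}(1-1)=0$. For $N'\ne N$, use (4.3) with $\tau=0$ if $N'>N$, and with $\tau=2s$ if $N'<N$. This gives
$$|\langle f^\dagger,\Psi_{N'}\rangle|\lesssim N^{-\gamma}\min\{N/N',\,N'/N\}^{s/d}.$$
Therefore $\|Tg\|_{\ell^2}\lesssim M^{-s/d}N^{-\gamma}$, and so $\|g\|_\sharp\lesssim N^{-\gamma}$.

*The error.* Let $u$ satisfy the hypotheses of (4.2). Then $\|Au\|_\sharp\le2\|g\|_\sharp\lesssim N^{-\gamma}$. The second term of the norm gives
$$|\langle u,\eta_{\rho_N}-\Theta_N\rangle|\lesssim M^{-s/d}.$$
The matrix $H_0(u)$ has rank at most $n$. The first term of the norm and (3.5) therefore give
$$|\langle u,\Theta_N\rangle|=\frac{|\operatorname{tr}H_0(u)|}N\le\frac{\sqrt n\,|H_0(u)|_F}N\lesssim\sqrt{n/N}\le M^{-1/2}.$$
Fix $M$ so large that these two bounds imply $|\langle u,\eta_{\rho_N}\rangle|\le1/2$. Since $\langle f^\dagger,\eta_{\rho_N}\rangle=1$,
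$$\|u-f^\dagger\|_0\gtrsim\rho_N^{3/2}=N^{-\nu\gamma}\ge(M^2n)^{-\nu\gamma}.$$
This proves (4.2).

Finally, comparison with the zero network shows that every minimizer of (4.1), for the new norm and exact data, satisfies the hypotheses of (4.2). Theorem 4.1, applied with the new norm, supplies the lower bound $\delta^\nu$ and the matching upper bound. ∎

Since $X_{n',r}\subset X_{n,\infty}$ for $n'\le n$, the bound (4.2) also covers every a posteriori choice of a width up to $n$. It covers any training algorithm that starts from the zero function and does not increase the residual.

- **Answer to (Q3).** The width (3.9) is always sufficient for Tikhonov-NN, and it is necessary for a suitable equivalent data norm. If $s>3/2$, then $\nu<1/2$, and Tikhonov-NN needs polynomially more than (3.10) for every operator satisfying Assumption 2.1.

**Remark 4.3.** Our setting is an instance of the variational source condition in [11]. Take $\varphi(t)=(t-1)_+$ and $f^\dagger\in U$. Lemma 2.2 gives
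$$\|f-f^\dagger\|_0\le C\|Af-g\|_{\mathcal Y}^\nu\big(2+\varphi(\|f\|_{\mathcal B_1})\big).$$
Near $f^\dagger$ we have $C\|Af-g\|_{\mathcal Y}^\nu\le1$. So [11, Assumption 4.2] holds with the $L^2$ error and $\Phi(t)=2Ct^{\nu/2}$. Theorem 4.3 of [11] then gives the rate $\delta^\nu$ at width $\delta^{-2}$.

Theorems 4.1 and 4.2 replace the exponent $2$ by the sharp value $2d/(d+2s+3)$. This value tends to $2$ as $d\to\infty$ with $s$ fixed. For estimates uniform over $U$, the exponent $2$ is therefore the best one that is valid in all dimensions.

## 5 Examples

**Example 1 (Green's operator).** Let $A:L^2(\Omega)\to L^2(\Omega)$ be the inverse of the Dirichlet Laplacian $-\Delta$. For $d=1$, this is the Fredholm equation of [11, Example 1]. Assumption 2.1 holds with $s=2$. The first inequality follows from $\langle Af,y\rangle=\langle f,Ay\rangle$, elliptic regularity and Sobolev extension. The second follows from $\langle f,\psi\rangle=\langle Af,-\Delta\psi\rangle$.

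For $d=1$ the optimal rate is $\delta^{3/7}$, and $\delta^{-3/14}$ neurons represent a reconstruction of this accuracy. ENN1 needs a prescribed width of order $\delta^{-1/4}$ to reach it. Tikhonov-NN, with the usual data norm, needs at least $\delta^{-2/9}$ and at most $\delta^{-1/4}$. The width supplied by [11] is $\delta^{-2}$.

**Example 2 (Radon transform).** For $d\ge2$, the Radon transform into $L^2(S^{d-1}\times\mathbb R)$ satisfies $\|Af\|_{\mathcal Y}\asymp\|f\|_{-(d-1)/2}$ on $L^2(\Omega)$ [7, Theorem II.5.1]. Hence $s=(d-1)/2$, $\nu=3/(d+2)$ and $\gamma=1+1/d$.

The width (3.9) is $\delta^{-d/(d+1)}$. With exact data, the ENN1 iterates have worst-case error of order $n^{-3(d+1)/(d(d+2))}$. The error of Tikhonov-NN is at least of order $n^{-3/(d+2)-3/(2d)}$. Both exponents tend to zero as $d\to\infty$, although every $f^\dagger\in U$ can be approximated at a rate faster than $n^{-1/2}$.

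## 6 Conclusion and outlook

For finitely smoothing linear operators on a ball, we have found the exact worst-case error of residual minimization over shallow networks with bounded weights. It is polynomially larger than the best error at the same width, until the noise term dominates. Computing with a wide network and compressing afterwards removes the loss.

For Tikhonov-NN, the necessary width is determined over the class of operators in Assumption 2.1. For one given operator with its given data norm, a gap remains between parts (a) and (b) of Theorem 4.1. We have not closed it, even in Example 1.

## Appendix A. Proofs of the statements in Section 2

### A.1 Proof of Lemma 2.2

Choose an even $\kappa\in C_c^\infty(\Omega)$ of integral one. For $0<h\le1/2$ and $x\in\Omega$, put
$$K_hf(x)=\int\big(\kappa(y)-x\cdot\nabla\kappa(y)\big)f\big((1-h)x+hy\big)\,dy.$$
The kernel has integral one and first moment $x$, so $K_h$ reproduces affine functions. For a neuron $\sigma$, the difference $\sigma-K_h\sigma$ is $O(h)$. It vanishes at distance greater than $2h$ from the hyperplane of $\sigma$. Hence $\|f-K_hf\|_0\lesssim h^{3/2}\|f\|_{\mathcal B_1}$.

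For $q\in L^2(\Omega)$, the function $K_h^*q$ is a sum of $d+1$ convolutions. In each, one factor is $h^{-d}\kappa(\cdot/h)$ or $h^{-d}(\partial_i\kappa)(\cdot/h)$. The other is supported in $(1-h)\overline\Omega$ and has $L^2$ norm $O(\|q\|_0)$. Thus $K_h^*q$ has compact support in $\Omega$, and $\|K_h^*q\|_s\lesssim h^{-s}\|q\|_0$. By (2.1),
$$\|f\|_0\lesssim h^{3/2}\|f\|_{\mathcal B_1}+h^{-s}\|Af\|_{\mathcal Y}.$$
For $f\ne0$ we have $0<\|Af\|_{\mathcal Y}\lesssim\|f\|_{\mathcal B_1}$. We may therefore choose $h^{s+3/2}\asymp\|Af\|_{\mathcal Y}/\|f\|_{\mathcal B_1}$, which gives the claim. ∎

### A.2 Proof of Lemma 2.3

At points of $\Omega$ outside a slab of width $O(h)$, the neurons involved are either all active or all inactive. There $f=0$, because $\zeta$ annihilates $\omega$ and $t$. Inside the slab, $|f|\lesssim h$ and $|\nabla f|\le1$. This proves the $L^2$ and $H^1$ bounds.

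Next let $\psi$ have norm one in $L^2(\mathbb R^d)$ and spectrum in $\{|\xi|\le\lambda\}$, where $\lambda\ge1$. We claim that the derivatives of order $L$ of $y\mapsto\langle\sigma_{\omega(y),t(y)},\psi\rangle$ are $O(\lambda^{L-3/2})$ in the interior of $Q$.

The function $(b,t)\mapsto\int_\Omega(b\cdot x-t)_+\psi\,dx$ has a bounded gradient. At $(\omega(y),t(y))$, its second derivatives are the hyperplane integrals
$$\pm\sin^{d-1}\theta\int_{|z|<1}(q\psi)\big(O(y)(\cos\theta,\,z\sin\theta)\big)\,dz,$$
where $z\in\mathbb R^{d-1}$ and $q$ is a monomial of degree at most two. For $d=1$ the integral is a point evaluation.

By the chain rule, it suffices to bound the $y$-derivatives of these expressions up to order $L-2$. They are dominated by sums of terms
$$(\sin\theta)^{(d-1-i)_+}I_j,\qquad I_j=\int_{|z|<1}|\nabla^j\psi|\big(O(y)(\cos\theta,\,z\sin\theta)\big)\,dz,\qquad i+j\le L-2.$$
By Bernstein's inequalities, $\nabla^j\psi$ has $L^2$ norm $O(\lambda^{j+1/2})$ on every hyperplane and supremum $O(\lambda^{j+d/2})$. Therefore
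$$I_j\lesssim\min\big\{\lambda^{j+1/2}(\sin\theta)^{-(d-1)/2},\ \lambda^{j+d/2}\big\}.$$
Use the first bound when $i\le(d-1)/2$ and the second otherwise. In both cases the term is $O(\lambda^{L-3/2})$, which proves the claim.

Taylor's formula, the moment conditions and the $L^2$ bound now give
$$|\langle f,\psi\rangle|\lesssim\min\{h^L\lambda^{L-3/2},\,h^{3/2}\}.$$
Decompose a unit vector of $H^\tau(\mathbb R^d)$ into dyadic frequency bands. For $\tau\in\{s,2s\}$ we obtain
$$\|f\|_{-\tau}\lesssim\sum_{\lambda=1,2,4,\dots}\lambda^{-\tau}\min\{h^L\lambda^{L-3/2},\,h^{3/2}\}\lesssim h^{\tau+3/2},$$
because $0<\tau<L-3/2$. ∎

### A.3 Proof of Proposition 2.4

Let $N=m^d$, with $m$ chosen below. By density and by splitting terms, we may assume that $f=\sum_i\lambda_i\epsilon_i\sigma_i$ is a finite sum with $\epsilon_i=\pm1$, $0\le\lambda_i\le1/N$ and $\sum\lambda_i\le1$.

Parametrize $S^{d-1}\times[-1,1]$ by $Q=[0,1]^d$ as in Lemma 2.3. To do so, take $\theta=\pi y_d$, and let $O(y)$ be the product of plane rotations that defines spherical coordinates. For $d=1$, use two copies of $Q$. Divide $Q$ into $N$ equal cubes. Sort the terms into $O(N)$ groups of total weight at most $2/N$. Each group is to consist either of affine neurons or of neurons with parameters in one cube.

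For each group, consider the nonnegative vectors $\lambda'$ with the same sum as $\lambda$ that satisfy the following condition on $\sum(\lambda_i'-\lambda_i)\epsilon_i\sigma_i$. For an affine group, this function must vanish on $\Omega$. For any other group, its representing measure must satisfy the moment conditions of Lemma 2.3.

These vectors form a polytope that contains $\lambda$ and is cut out of the nonnegative orthant by $O(1)$ equations. Its vertices therefore have $O(1)$ nonzero entries. Independently for each group, choose a random vertex with mean $\lambda$.

The resulting network $u$ has at most $C_0N$ terms and cost at most one. The errors of the groups are independent and centered, so Lemma 2.3 gives
$$\mathbb E\|f-u\|_{-\tau}^2\lesssim N\cdot N^{-2}m^{-2\tau-3}=N^{-2\gamma_\tau}.$$
Some realization satisfies this bound, up to a constant, for both $\tau=0$ and $\tau=s$.

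Split each term of weight $\lambda_i'>0$ into $\lceil n\lambda_i'/r\rceil$ equal terms. Every weight is then at most $r/n$, and there are at most $n/r+C_0N$ terms. Let $m$ be the largest integer with $C_0m^d\le(1-1/r)n$, and pad with zero terms. Then $u\in X_{n,r}$, and (2.1) completes the proof. For the finitely many $n$ that admit no such $m\ge1$, take $u=0$. ∎

## Appendix B. Extension to a single exact solution

The solution in Theorem 3.3 depends on $n$. For a bounded radius, the exponent cannot be improved for a fixed solution either.

**Proposition B.1.** Let $1<r<\infty$ and $0<\varepsilon_n\to0$. There is $f^\dagger\in U$ such that, for infinitely many $n$, every minimizer $u$ of $\|A(u-f^\dagger)\|_{\mathcal Y}$ over $X_{n,r}$ satisfies
$$\|u-f^\dagger\|_0\ge\varepsilon_nn^{-\nu\gamma}.\tag{B.1}$$

*Proof.* Choose $\theta_n\to0$ with $\theta_n^\nu/\varepsilon_n\to\infty$. We describe one step of an induction that starts from the zero network. Constants may depend on the step, but not on $n$.

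*The inductive step.* Let $F=\sum_{i\le q}\lambda_i\sigma_i$ have cost $c_0=\sum|\lambda_i|<1$, with distinct hyperplanes $\Pi_i$ that meet $\Omega$. Let a tolerance $0<\beta\le\min\{1-1/r,(1-c_0)/2\}$ be given.

Choose a closed ball $D\subset\Omega$, with center $x_0$ and radius $\varrho$, that meets no $\Pi_i$. Put $(Ef)(x)=af((x-x_0)/\varrho)$. Take $a>0$ so small that $E$ maps each neuron to a neuron times a factor at most $\beta$. For large $n$, set
$$N=\lfloor(1-c_0/r)n\rfloor-q,\qquad\rho^{s+3/2}=\theta_nn^{-\gamma},\qquad F'=F+E(w_N+v_\rho).$$
The network $F'$ again has distinct hyperplanes that meet $\Omega$, and its cost is at most $c_0+\beta<1$. Splitting the terms of $F$ as in A.3 shows that $F+Ew_N\in X_{n,r}$.

We claim that, for all large $n$, (B.1) holds whenever $\|f^\dagger-F'\|_{\mathcal B_1}\le\theta_nn^{-\gamma}$. Take any sequence of such solutions, with minimizers $u_n$. Comparison with $F+Ew_N$, together with Lemma 2.3 for $Ev_\rho$, gives
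$$\|A(u_n-F-Ew_N)\|_{\mathcal Y}\lesssim\theta_nn^{-\gamma}.\tag{B.2}$$
By (3.2) and Lemma 2.2, $u_n\to F$ in $L^2(\Omega)$.

*Neurons spent on $F$.* Let $\mu$ be a weak limit point of the empirical distributions of the parameters $(a_j,b_j,c_j)$ of $u_n$. Then $\mu$ represents $F$. The Laplacian of a neuron is $|b|$ times surface measure on its hyperplane. Evaluate the measure $\Delta F$ on $\Pi_i\cap\Omega$. Only the neurons with hyperplane $\Pi_i$ contribute, and their outer weights are bounded by $r$. So they have $\mu$-measure at least $|\lambda_i|/r$.

The parameters for which $b\cdot x+c$ has no zero in $D$ form an open set. Hence at least $c_0n/r-o(n)$ neurons of $u_n$ are affine on $D$.

*Neurons spent on $w_N$.* On $\Omega$, the function $\tilde u=E^{-1}(u_n-F)$ is thus the sum of an affine function and at most $N+o(n)$ neurons with coefficients $O(1/n)$. Test (B.2) with the functions $E\psi_{ij}$. By (2.1) and Lemma 3.2(a),
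$$|H_0(w_N-\tilde u)|_F^2\lesssim\theta_n^2n=o(n).$$
By (3.6), at least $N-o(n)$ of these neurons have $|t|<1/2$. Only $o(n)$ others remain, so Lemma 3.1 gives $\langle\tilde u,\eta_\rho\rangle\to0$. Consequently
$$\|u_n-F'\|_0\gtrsim\rho^{3/2}=\theta_n^\nu n^{-\nu\gamma}.$$
This dominates both $\varepsilon_nn^{-\nu\gamma}$ and $\|f^\dagger-F'\|_0$, which proves the claim.

*Passage to the limit.* Fix such an $n$, larger than the widths used at earlier steps, and continue with $F'$ in place of $F$. Choose all later tolerances so that their sum is at most $\theta_nn^{-\gamma}$. The networks converge in $\mathcal B_1$ to some $f^\dagger\in U$, and (B.1) holds at every chosen width. ∎
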